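\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{indentfirst,amsmath,amsthm,amssymb,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\dl}{\delta_{\mathrm{loc}}}
\newcommand{\dc}{\delta_{\mathrm{cvx}}}
\newcommand{\ds}{\delta_{\star}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The sharp support recovery threshold of\\ squared L1 over L2 regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
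\maketitle

\begin{abstract}
We determine, with the exact leading constant, how many noisy Gaussian measurements the squared $L_1/L_2$ regularized model needs in order to recover the signed support of a sparse signal. Above the threshold, a suitable parameter gives a unique optimal solution with the correct signs. Below it, every parameter fails. We also find the best threshold attainable by convex regularizers that are invariant under signed permutations. The threshold of the squared ratio is strictly smaller, for every amplitude distribution and noise level considered, and the gain can be an arbitrarily large factor. For signals with equal magnitudes it matches the information-theoretic limit in an explicit range of parameters. The square is essential: every smaller power of the ratio is sometimes worse than the Lasso, and the usual $L_1/L_2$ model can need nearly four times as many measurements as its square. Finally, the proximal algorithm of Zhang, Chen, Li and Zhou, started from a corrected Lasso solution, converges to the global minimizer at sample sizes where all these convex regularizers fail.
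\end{abstract}

\section{Introduction}
In compressive sensing (CS), a signal $\tx\in\R^n$ with $s\ll n$ nonzero entries has to be reconstructed from
\[
b=A\tx+z,
\]
where $A\in\R^{m\times n}$ is known and $z$ is noise. A standard approach is to choose a regularizer $P$ and solve
\begin{equation}\label{general}
\min_{x\in\R^n}\ P(x)+\frac12\|Ax-b\|_2^2 .
\end{equation}
A basic test of such a model is whether it finds the nonzero entries. We say that $x$ has the \emph{correct signs} if $\sign(x)=\sign(\tx)$, where $\sign(0)=0$. For the Lasso, $P=\lambda\|\cdot\|_1$, and a Gaussian matrix, Wainwright \cite{Wai} showed that this takes about $2s\log(n-s)$ measurements even when the noise is small.

The ratio $\|x\|_1/\|x\|_2$ is a popular scale invariant alternative \cite{RWDL,XNTW,ZYP}. Its square is known as the effective sparsity \cite{Lop} and is a lower bound for $\|x\|_0$. Motivated by this, Zhang, Chen, Li and Zhou \cite{ZCLZ} studied squared $\ell_1/\ell_2$ regularization, whose basic instance is
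\begin{equation}\label{model}
\min_{x\neq0}\ F(x):=\lambda\frac{\|x\|_1^2}{\|x\|_2^2}+\frac12\|Ax-b\|_2^2 .
\end{equation}
They designed an inexpensive proximal algorithm and proved that it converges to a critical point. Their work leaves three questions. Does \eqref{model} recover the signal from fewer measurements than convex models? Does the square matter? Is the critical point found by the algorithm the desired one? The second question is specific to the regularized model. In the constrained model of \cite{JPST} the square plays no role, and even in \eqref{model} all powers of the ratio have the same critical points as $\lambda$ varies.

The known recovery results for the ratio give sufficient conditions for local optimality, exact recovery or stable recovery \cite{RWDL,XNTW}; see \cite{YH,ZHW} for recent variants of the model. Global minimization of the $\ell_1/\ell_2$ models is NP-hard in the worst case \cite{TZZ}. For separable nonconvex penalties and for two-stage procedures, support recovery guarantees that are not sharp in the constants are given in \cite{LW,NT}. We are not aware of a sharp support recovery threshold for any ratio regularized model.

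In this paper, we answer the three questions for Gaussian matrices. We write $m\approx2\delta s\log n$ and $s=n^{\vt+o(1)}$, normalize the smallest nonzero magnitude to $1$, and let $\|z\|_2^2\approx\nu s$. First, we find a number $\ds$, given by a formula in a few scalar variables, such that the optimal solution of \eqref{model} has the correct signs for a suitable $\lambda$ if $\delta>\ds$, and for no $\lambda$ if $\delta<\ds$ (Theorems \ref{thm:upper} and \ref{thm:lower}). For $\vt=1$ and $\nu\to0$, the threshold becomes
\begin{equation}\label{gap}
m\approx2\left(\|\tx\|_0-\frac{\|\tx\|_1^2}{\|\tx\|_2^2}\right)\log n .
\end{equation}
Thus the sparsity in Wainwright's bound is replaced by the gap between sparsity and effective sparsity. Next, we prove that every convex regularizer invariant under signed permutations fails below
\[
\dc:=1+\nu(1+\sqrt\vt)^2,
\]
and that $\ds<\dc$ always holds (Theorem \ref{thm:convex} and Proposition \ref{prop:values}). A convex barrier for the estimation error in the proportional regime was obtained earlier in \cite{CM}. Moreover, for equal magnitudes and $\nu(\vt+\sqrt\vt)\geq1-\sqrt\vt$, no estimator whatsoever has a smaller threshold than \eqref{model}, whereas each power $q<2$ of the ratio is worse than the Lasso for some such parameters (Theorem \ref{thm:power}). Finally, we show that the algorithm of \cite{ZCLZ}, suitably initialized, converges to the global minimizer if $\delta>\max\{\ds,(1-\vt)(1+\nu)\}$ (Theorem \ref{thm:alg}). This bound is always below $\dc$ and often equals $\ds$.

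As in \cite{Wai}, we begin by constructing a candidate solution on the true support. Since \eqref{model} is nonconvex, the optimality conditions do not certify this candidate. Its competitors spread many tiny entries off the support, which cancel part of the residual while leaving $\|x\|_2$ almost unchanged. We evaluate their cost exactly, and they produce the second term in the formula for $\ds$.

Section \ref{sec:pre} fixes the setting, and section \ref{sec:thr} defines and evaluates $\ds$. Recovery above the threshold is proved in section \ref{sec:up}, and failure below it in section \ref{sec:low}. Section \ref{sec:cmp} compares \eqref{model} with other regularizers.

\section{Notation and preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $a_+=\max\{a,0\}$, and $a_j$ for the $j$th column of $A$. For $x\neq0$, let $R(x)=\|x\|_1/\|x\|$ and $c(x)=\|x\|_1/\|x\|^2$. The algorithm of \cite{ZCLZ} rests on the inequality
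\begin{equation}\label{quad}
R(y)^2\geq2c\|y\|_1-c^2\|y\|^2\qquad(y\neq0,\ c\in\R),
\end{equation}
which is an equality for $c=c(y)$. Following \cite{ZCLZ}, we call $x\neq0$ a critical point of $F$ if
\begin{equation}\label{crit}
A^T(b-Ax)=2\lambda c(x)\big(p-c(x)x\big)\quad\text{for some }p\in\partial\|\cdot\|_1(x).
\end{equation}
Every local minimizer is critical. If \eqref{crit} holds, then applying \eqref{quad} with $c=c(x)$ and expanding the squares gives, for all $y\neq0$,
\begin{equation}\label{growth}
F(y)-F(x)\geq\frac12\|A(y-x)\|^2-\lambda c(x)^2\|y-x\|^2+2\lambda c(x)\big(\|y\|_1-\ip py\big).
\end{equation}

The following assumption is in force throughout the paper.
\begin{assumption}\label{ass}
Fix $\vt\in(0,1]$, $\delta>0$, $\nu>0$ and a bounded random variable $X$ with $\operatorname{ess\,inf}X=1$. The objects $A$, $z$ and $\tx$ are independent, and
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
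\item $s\leq n/2$, $\log s/\log n\to\vt$ and $m/(2s\log n)\to\delta$ as $n\to\infty$;
\item $A$ has i.i.d.\ $\mathcal N(0,1/m)$ entries and $z\sim\mathcal N(0,(\nu s/m)I)$;
\item $\tx$ has a uniformly random support $S$ of size $s$, independent uniform signs, and i.i.d.\ magnitudes distributed as $X$.
\end{enumerate}
\end{assumption}

The abbreviation w.h.p.\ means with probability tending to one. Limits and $o(\cdot)$ terms are in probability, $O(\cdot)$ bounds hold w.h.p., and for vectors both refer to the Euclidean norm. Every subsequence has a further subsequence along which countably many such statements hold almost surely. We may therefore argue with a fixed realization and extract subsequences.

By flipping columns, we assume that $\tx\geq0$. We let $u=\sign(\tx)$ and regard $\R^S$ as a subspace of $\R^n$. Write $z=\sqrt{\nu s}\,a_0$, so that $a_0$ is distributed as a column of $A$, and set
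\[
A_+=[A_S,a_0],\qquad W=A_S^TA_S,\qquad N(x)=\big(\|x-\tx\|^2+\nu s\big)^{1/2}.
\]
The singular values of an $m\times k$ standard Gaussian matrix, $k\le m$, lie within $\sqrt k+y$ of $\sqrt m$ with probability at least $1-2e^{-y^2/2}$ \cite{DS}. Since $s/m\to0$, we have $\|A_+^TA_+-I\|=o(1)$. Hence, uniformly in $x\in\R^S$,
\begin{equation}\label{iso}
\|Ax-b\|=(1+o(1))N(x),\qquad A_S^T(b-Ax)=\tx-x+o(N(x)).
\end{equation}
The next lemma gives a lower bound off the support. The width computation in its proof is the standard one of \cite{CRPW}. For $\vt=1$, we read $\delta/(1-\vt)$ as $+\infty$.

\begin{lemma}\label{lem:gordon}
Fix $0<\mu<\delta/(1-\vt)$. Uniformly in $(h,h_0)\in\R^n\times\R$,
\[
(1+o(1))\|Ah+h_0a_0\|\geq\big(\|h\|^2+h_0^2\big)^{1/2}-\|h_{S^c}\|_1/\sqrt{\mu s}.
\]
In particular, $(1+o(1))\|Ax-b\|\geq N(x)-\|x_{S^c}\|_1/\sqrt{\mu s}$ for all $x\in\R^n$.
\end{lemma}
\begin{proof}
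Gordon's theorem \cite{Gor,CRPW} states that, for a standard Gaussian matrix $G$ with $m$ rows and a closed set $T$ of unit vectors,
\[
\min_{v\in T}\|Gv\|\geq m/\sqrt{m+1}-w(T)-y
\]
with probability at least $1-e^{-y^2/2}$. Here $w(T)=\E\max_{v\in T}\ip gv$ for a standard Gaussian vector $g$. Let $T_a$ consist of the unit vectors $(h,h_0)$ with $\|h_{S^c}\|_1\leq a\sqrt s$, and let $\Lambda=\sqrt{2\log(n/s)}$. Clipping $g_{S^c}$ at level $\Lambda$ and using $\E(|g_1|-\Lambda)_+^2\leq e^{-\Lambda^2/2}=s/n$, we get
\[
w(T_a)\leq a\Lambda\sqrt s+\sqrt{2s+1}=\big(a\sqrt{(1-\vt)/\delta}+o(1)\big)\sqrt m .
\]
Fix $\mu'\in(\mu,\delta/(1-\vt))$ and apply the theorem for all $a$ in an arbitrarily fine finite grid of $[0,\sqrt{\mu'}]$. This gives $\|Ah+h_0a_0\|\geq1-o(1)-\|h_{S^c}\|_1/\sqrt{\mu's}$ on $T_{\sqrt{\mu'}}$. The same bound is trivial for the other unit vectors. The lemma follows by homogeneity, since $\mu'>\mu$.
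\end{proof}

On the support, all the optimality conditions we need have the form
\begin{equation}\label{stat}
A_S^T(b-Ax)=\tau u-\beta x,\qquad x\in\R^S,\quad\beta,\tau\in\R .
\end{equation}
Let $V=\operatorname{span}\{u,\tx\}$, and write $x=x_V+x_\perp$ for the orthogonal decomposition of $x\in\R^S$ with respect to $V$. The space $V$ is spanned by $u$ and the centered version of $\tx$. The latter is zero if $X\equiv1$, and otherwise has bounded entries and norm of order $\sqrt s$. Therefore
\begin{equation}\label{deloc}
\|x_V\|_\infty=O(\|x_V\|/\sqrt s).
\end{equation}

\begin{lemma}\label{lem:perp}
Uniformly over the solutions of \eqref{stat} with $\|x\|=O(\sqrt s)$, we have
\begin{gather}
(1-\beta)x=\tx-\tau u+o(\sqrt s),\qquad\|(1-\beta)x_V-(\tx-\tau u)\|_\infty=o(1),\label{mean}\\
\big(|1-\beta|+o(1)\big)\sqrt{\frac{2\log s}{s}}\,\|x_\perp\|=\big(\sqrt{\vt/\delta}+o(1)\big)\frac{\|b-Ax_V\|}{\sqrt s}.\label{perp}
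\end{gather}
\end{lemma}
\begin{proof}
The relations \eqref{mean} follow from \eqref{iso} and \eqref{deloc}. Let $A_\perp$ be the restriction of $A_S$ to $V^\perp$. Projecting \eqref{stat} onto $V^\perp$ gives
\[
(A_\perp^TA_\perp-\beta I)x_\perp=A_\perp^T(b-Ax_V).
\]
The left side has norm $(|1-\beta|+o(1))\|x_\perp\|$. The vector $b-Ax_V$ lies in $AV+\R z$, a space of dimension at most three that is independent of $A_\perp$ given $\tx$. Hence the right side has norm $(1+o(1))\sqrt{s/m}\,\|b-Ax_V\|$, uniformly in $x$. This proves \eqref{perp}.
\end{proof}

\section{The recovery threshold of model \eqref{model}}\label{sec:thr}
A successful minimizer will turn out to be close to a multiple of $\tx-tu$ for some $t\in(0,1)$. It is convenient to use $t$ as the parameter. Set $B^2=\E X^2+\nu$ and
\begin{gather*}
Y_t=\big(\E(X-t)^2\big)^{1/2},\qquad\rho_t=\frac{\E(X-t)}{Y_t},\qquad K_t=Y_t+t\rho_t,\qquad\beta_t=\frac{t\rho_t}{K_t}<1,\\
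\lambda_t=\frac{tK_t}{2\rho_t},\qquad\omega_t^2=B^2-K_t^2=\nu+t^2(1-\rho_t^2),\qquad\Phi_t=\lambda_t\rho_t^2+\frac{\omega_t^2}{2}.
\end{gather*}
These numbers describe the vector $x_t:=(\tx-tu)/(1-\beta_t)=(K_t/Y_t)(\tx-tu)$. By the law of large numbers, $R(x_t)$, $\|x_t\|$ and $N(x_t)$, each divided by $\sqrt s$, tend to $\rho_t$, $K_t$ and $\omega_t$. Consequently $2\lambda_tc(x_t)\to t$ and $2\lambda_tc(x_t)^2\to\beta_t$, and $F(x_t)/s\to\Phi_t$ when $\lambda=\lambda_t$. Completing the square gives, uniformly in $x\in\R^n$,
\begin{equation}\label{Q}
t\ip ux-\frac{\beta_t}2\|x\|^2+\frac12N(x)^2=s\Phi_t+\frac{1-\beta_t}2\|x-x_t\|^2+o(s).
\end{equation}

To describe the competitors of $x_t$, define for $\rho,\eta\in[0,1]$
\begin{align*}
K(\rho)&=\max\{\E[Xe]:e\geq0,\ \E e^2\leq1,\ \E e\leq\rho\}=\min_{\tau\geq0}\big\{\tau\rho+\big(\E(X-\tau)_+^2\big)^{1/2}\big\},\\
D(\rho,\eta)&=\Big(\sqrt{1-\eta^2}\sqrt{B^2-K(\rho)^2}-\eta K(\rho)\Big)_+ .
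\end{align*}
The maximum is over random variables $e$, and the second expression for $K$ is its Lagrange dual. The same duality and the law of large numbers show that, uniformly in $\rho$,
\begin{equation}\label{Kn}
\max\big\{\ip e\tx/\sqrt s:\ e\in\R^S,\ \|e\|\leq1,\ \|e\|_1\leq\rho\sqrt s\big\}\to K(\rho).
\end{equation}
We shall use two elementary descriptions of $D$. If $K(\rho)=B\cos\psi$ and $\eta=\sin\varphi$ with $\psi,\varphi\in[0,\pi/2]$, then
\begin{equation}\label{D}
D(\rho,\eta)=B\sin\big((\psi-\varphi)_+\big)=\inf_{r>0}\Big|\sqrt{r^2-2rK(\rho)+B^2}-r\eta\Big|.
\end{equation}
Indeed, the expression inside the absolute value equals $B$ at $r=0$, and its infimum is $\sqrt{1-\eta^2}\sqrt{B^2-K(\rho)^2}-\eta K(\rho)$.

\begin{definition}\label{def}
For $t\in(0,1)$, let $\mu(t)$ be the infimum of the numbers $\mu>0$ such that
\begin{equation}\label{mu}
\lambda_t(\rho+\eta\sqrt\mu)^2+\tfrac12D(\rho,\eta)^2\geq\Phi_t\quad\text{for all }\rho,\eta\in[0,1].
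\end{equation}
The recovery threshold of model \eqref{model} is
\[
\ds=\inf_{0<t<1}\max\big\{\dl(t),\,(1-\vt)\mu(t)\big\},\quad\text{where}\quad\dl(t)=\omega_t^2\max\Big\{\frac1{t^2},\frac{\vt}{(1-t)^2}\Big\}.
\]
\end{definition}

The square enters through the next lemma. It makes the function \eqref{convexquad} convex, which would be false for the unsquared ratio.

\begin{lemma}\label{lem:mu}
We always have $\mu(t)\leq1+\nu/t^2$. If $X\equiv1$, then $\mu(t)=\max\{1+\nu/t,\ \nu/t^2\}$.
\end{lemma}
\begin{proof}
Let $\mu=1+\nu/t^2$, fix $\rho,\eta$, and let $e$ attain $K(\rho)$. In the Hilbert space $L^2\oplus\R\oplus\R$, consider
\[
y=(X-t,0,0),\qquad p=(t,\sqrt\nu,0),\qquad\bar e=\big(e,0,\sqrt{1-\E e^2}\big).
\]
Then $\|y\|=Y_t$, $\|p\|=t\sqrt\mu$, $\|y+p\|=B$, $\ip{\bar e}{y+p}=K(\rho)$ and $0\leq\ip{\bar e}p\leq t\rho$. Rotate $\bar e$ towards $y+p$ by the angle $\varphi'=\min\{\varphi,\psi\}$. This gives a unit vector $f=\bar e\cos\varphi'+e'\sin\varphi'$ with $\|e'\|=1$, and by \eqref{D},
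\[
\sqrt{B^2-D(\rho,\eta)^2}=\ip fy+\ip fp\leq Y_t+t(\rho+\eta\sqrt\mu).
\]
With $a=\rho+\eta\sqrt\mu$, the left side of \eqref{mu} is therefore at least
\begin{equation}\label{convexquad}
\lambda_ta^2+\tfrac12B^2-\tfrac12(Y_t+ta)^2=\Phi_t+\frac{tY_t}{2\rho_t}(a-\rho_t)^2 .
\end{equation}
This proves the first claim.

If $X\equiv1$, then $K(\rho)=\rho$ and \eqref{mu} reads $t(\rho+\eta\sqrt\mu)^2+D(\rho,\eta)^2\geq t+\nu$. Taking $(\rho,\eta)=(0,1)$ forces $t\mu\geq t+\nu$. Taking $\rho=1$ and $\eta\downarrow0$ forces $t\sqrt\mu\geq\sqrt\nu$.

Conversely, suppose that both inequalities hold. We may assume $\varphi\leq\psi$, since otherwise decreasing $\eta$ decreases the left side. For fixed $\chi=\psi-\varphi$, the value of $D$ is fixed and $\rho+\eta\sqrt\mu=B\cos(\chi+\varphi)+\sqrt\mu\sin\varphi$ is concave in $\varphi$. So it suffices to check the endpoints, where $\eta=0$, $\rho=0$ or $\rho=1$. There the left side equals, respectively,
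\begin{gather*}
1+\nu-(1-t)\rho^2,\qquad t\mu\eta^2+(1+\nu)(1-\eta^2),\\
t+\nu+2\eta\big(t\sqrt\mu-\sqrt{\nu(1-\eta^2)}\big)+\eta^2(t\mu+1-\nu).
\end{gather*}
Each of these is at least $t+\nu$.
\end{proof}

\begin{proposition}\label{prop:values}
Let $t_\star=1/(1+\sqrt\vt)$. The following statements hold:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\nu(1+\sqrt\vt)^2\leq\ds\leq\max\{\dc-\rho_{t_\star}^2,\ (1-\vt)\dc\}<\dc$.
\item If $\vt=1$, then $\ds=\min_{0<t\leq1/2}\{1-\rho_t^2+\nu/t^2\}$. This tends to $1-(\E X)^2/\E X^2$ as $\nu\to0$, which is \eqref{gap}.
\item If $X\equiv1$, then
\[
\ds=\min_{0<t<1}\max\Big\{\frac\nu{t^2},\ \frac{\vt\nu}{(1-t)^2},\ (1-\vt)\Big(1+\frac\nu t\Big)\Big\}.
\]
In this case $\ds=\nu(1+\sqrt\vt)^2$ if and only if $\nu(\vt+\sqrt\vt)\geq1-\sqrt\vt$.
\end{enumerate}
\end{proposition}
\begin{proof}
The function $\max\{t^{-2},\vt(1-t)^{-2}\}$ has its unique minimum at $t_\star$, where the two terms agree. Since $\omega_t^2\geq\nu$, this gives the lower bound in (i). The upper bound follows by taking $t=t_\star$ and using Lemma \ref{lem:mu}. As $1-\rho_t^2=\operatorname{Var}(X)/Y_t^2$ is nondecreasing in $t$, the function $\dl$ increases on $[t_\star,1)$, and (ii) follows. The formula in (iii) comes from Lemma \ref{lem:mu}. Its value is $\nu/t_\star^2$ exactly when $(1-\vt)(1+\nu/t_\star)\leq\nu/t_\star^2$, which is the stated condition.
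\end{proof}

\section{Exact recovery above the threshold}\label{sec:up}
We first construct a critical point with the correct signs. We then show that it is the only critical point whose objective value is nearly optimal, and apply this to the proximal algorithm.

\subsection{A critical point with the correct signs}
Let $\mathcal O$ be the group of orthogonal maps of $\R^S$ that fix $V$ pointwise. Replacing $A_S$ by $A_SO^T$ with $O\in\mathcal O$ changes neither $b$ nor the law of $A_S$. We call a function $x=x(A_S,z,\tx)\in\R^S$ \emph{equivariant} if this replacement turns $x$ into $Ox$.

\begin{lemma}\label{lem:equiv}
Let $x$ be equivariant and satisfy \eqref{stat} w.h.p., with $\tau\to t\in(0,1)$, $\beta\to\beta_0<1$ and $\|b-Ax\|/\sqrt s\to\omega$. If $\delta>\omega^2\max\{t^{-2},\vt(1-t)^{-2}\}$, then w.h.p.\ $x$ has the correct signs, and $\|A_{S^c}^T(b-Ax)\|_\infty\to\omega/\sqrt\delta<t$.
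\end{lemma}
\begin{proof}
The residual $b-Ax$ is independent of $A_{S^c}$, and $\log(n-s)\sim\log n$. The last claim thus follows from the size of the maximum of independent Gaussian variables.

By \eqref{iso} and \eqref{perp}, we have $\|x\|=O(\sqrt s)$ and $\|x_\perp\|=o(\sqrt s)$, so $\|b-Ax_V\|/\sqrt s\to\omega$. By equivariance, the direction of $x_\perp$ is that of a standard Gaussian vector in $V^\perp$. Hence $\|x_\perp\|_\infty\leq(1+o(1))\sqrt{2\log s/s}\,\|x_\perp\|$. Now \eqref{mean} and \eqref{perp} give
\[
(1-\beta)\min_{j\in S}x_j\geq1-t-\omega\sqrt{\vt/\delta}-o(1)>0.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:oracle}
Let $\lambda=\lambda_t$ and $\delta>\dl(t)$. There is a constant $\zeta>0$ such that, w.h.p., $F$ has a critical point $\hx=x_t+o(\sqrt s)$ with the correct signs, whose subgradient $\widehat p$ in \eqref{crit} satisfies $\|\widehat p_{S^c}\|_\infty\leq1-\zeta$.
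\end{proposition}
\begin{proof}
On $\R^S\setminus\{0\}$, consider the smooth function
\[
G(x)=\lambda\frac{\ip ux^2}{\|x\|^2}+\frac12\|Ax-b\|^2 .
\]
For every $c\in\R$, it is minorized by $G_c(x)=2\lambda c\ip ux-\lambda c^2\|x\|^2+\frac12\|Ax-b\|^2$. Taking $c=\rho_t/K_t$ and using \eqref{iso} and \eqref{Q}, we obtain
\[
G(x)\geq G(x_t)+\tfrac12(1-\beta_t-o(1))\|x-x_t\|^2-o(s).
\]
So $G$ has a global minimizer $\hx=x_t+o(\sqrt s)$. Put $\widehat c=\ip u\hx/\|\hx\|^2$. The equation $\nabla G(\hx)=0$ is \eqref{stat} with $\tau=2\lambda\widehat c\to t$ and $\beta=2\lambda\widehat c^{\,2}\to\beta_t$.

The minorant $G_{\widehat c}$ is strictly convex w.h.p., is stationary at $\hx$, and equals $G$ there. Thus $\hx$ is the unique minimizer of $G$. It is therefore equivariant, if we set $\hx=0$ whenever $G$ has no unique minimizer. Lemma \ref{lem:equiv} applies with $\omega=\omega_t$. It shows that $\hx$ has the correct signs, so that $\widehat c=c(\hx)$. It also shows that \eqref{crit} holds with $\widehat p_S=u_S$ and $\widehat p_{S^c}=A_{S^c}^T(b-A\hx)/\tau$, where $\|\widehat p_{S^c}\|_\infty\to\omega_t/(t\sqrt\delta)<1$.
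\end{proof}

\subsection{Global optimality}
\begin{proposition}\label{prop:local}
Let $\lambda=\lambda_t$ and $\delta>(1-\vt)\mu(t)$. If $F(x)\leq s\Phi_t+o(s)$, then $\|x-x_t\|=o(\sqrt s)$ and $\|x_{S^c}\|_1=o(s)$.
\end{proposition}
\begin{proof}
Choose $\mu(t)<\mu_1<\mu_2<\delta/(1-\vt)$, so that \eqref{mu} holds for $\mu_1$. Put
\[
r=\frac{\|x\|}{\sqrt s},\qquad\rho=\frac{\|x_S\|_1}{\sqrt s\,\|x\|}\in[0,1],\qquad\eta=\min\Big\{1,\frac{\|x_{S^c}\|_1}{\sqrt{\mu_2s}\,\|x\|}\Big\}.
\]
By \eqref{Kn}, $N(x)^2/s\geq(1-o(1))(r^2-2rK(\rho)+B^2)$. Here we use that this quadratic in $r$ is at least a constant multiple of $1+r^2$, because $B^2-K(\rho)^2\geq\nu$. If $\eta<1$, Lemma \ref{lem:gordon} and the computation behind \eqref{D} give
\[
(1+o(1))\frac{\|Ax-b\|}{\sqrt s}\geq\Big(\sqrt{r^2-2rK(\rho)+B^2}-(1+o(1))r\eta\Big)_+\geq D(\rho,\eta)-o(1).
\]
The resulting bound on the residual is trivial for $\eta=1$, since $D(\rho,1)=0$. Therefore
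\[
\frac{F(x)}s\geq\lambda(\rho+\eta\sqrt{\mu_2})^2+\frac12D(\rho,\eta)^2-o(1)\geq\Phi_t+\lambda(\mu_2-\mu_1)\eta^2-o(1),
\]
and so $\eta\to0$. Lemma \ref{lem:gordon} now reads $(1+o(1))\|Ax-b\|\geq N(x)-o(\|x\|)$. As $\|Ax-b\|=O(\sqrt s)$, we deduce in turn that $\|x\|=O(\sqrt s)$, that $\|x_{S^c}\|_1=o(s)$, and that $\|Ax-b\|^2\geq N(x)^2-o(s)$. Finally, \eqref{quad} with $c=\rho_t/K_t$, the inequality $\|x\|_1\geq\ip ux$ and \eqref{Q} yield
\[
F(x)\geq s\Phi_t+\tfrac12(1-\beta_t)\|x-x_t\|^2-o(s).\qedhere
\]
\end{proof}

We can now prove the first half of the main result.

\begin{theorem}\label{thm:upper}
Suppose that $\delta>\ds$. Choose $t$ with $\delta>\max\{\dl(t),(1-\vt)\mu(t)\}$ and let $\lambda=\lambda_t$. Then the following statements hold w.h.p.:
\begin{enumerate}[label=\textup{(\roman*)}]
\item Model \eqref{model} has exactly one optimal solution $\hx$, and $\hx$ has the correct signs.
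\item If $F(x^0)\leq s\Phi_t+o(s)$, then the level set $\{x\neq0:F(x)\leq F(x^0)\}$ is compact and $\hx$ is the only critical point in it.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\hx$ be given by Proposition \ref{prop:oracle}. Then $F(\hx)=s\Phi_t+o(s)$, so (i) will follow by taking $x^0=\hx$ below. By Proposition \ref{prop:local}, the level set lies in a closed ball around $x_t$ that does not contain $0$. It is thus compact and contains an optimal solution, which is a critical point. It remains to show that any critical point $x$ in the level set equals $\hx$.

Put $h=x-\hx$. Proposition \ref{prop:local} gives $\|h\|=o(\sqrt s)$ and $\|x-x_t\|_1=o(s)$, whence $2\lambda c(x)^2\to\beta_t$. Apply \eqref{growth} at $x$ with $y=\hx$, and at $\hx$ with $y=x$, and add. The last term in \eqref{growth} is always nonnegative, and $\|x\|_1-\ip{\widehat p}x\geq\zeta\|h_{S^c}\|_1$. We obtain
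\[
0\geq\|Ah\|^2-(\beta_t+o(1))\|h\|^2+(t\zeta-o(1))\|h_{S^c}\|_1 .
\]
On the other hand, Lemma \ref{lem:gordon} with any admissible $\mu$ gives
\[
(1+o(1))\|Ah\|^2\geq\|h\|^2-\frac{2\|h\|\,\|h_{S^c}\|_1}{\sqrt{\mu s}}=\|h\|^2-o(1)\|h_{S^c}\|_1 .
\]
Since $\beta_t<1$, these two inequalities force $h=0$.
\end{proof}

\subsection{Convergence of the proximal algorithm to the optimal solution}
For model \eqref{model}, Algorithm 2 of \cite{ZCLZ} performs the iteration
\begin{equation}\label{alg}
x^{k+1}=\operatorname{prox}_{2\alpha_k\lambda c(x^k)\|\cdot\|_1}\big(x^k-\alpha_kA^T(Ax^k-b)+2\alpha_k\lambda c(x^k)^2x^k\big).
\end{equation}
The stepsize $\alpha_k$ starts in a fixed compact subinterval of $(0,\infty)$. It is reduced geometrically until $x^{k+1}\neq0$ and $F(x^{k+1})+\frac\sigma2\|x^{k+1}-x^k\|^2\leq F(x^k)$, where $\sigma>0$ is fixed. By \cite[Proposition 4.2 and Theorem 4.2]{ZCLZ}, if the level set of $x^0$ is compact, then the iteration is well defined, it stays in that set, and all its accumulation points are critical.

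To construct $x^0$, suppose that $\delta>(1-\vt)(1+\nu)$, and fix $t_0\in(0,1)$ with $\delta>(1-\vt)(1+\nu/t_0^2)$. Let $w$ minimize the Lasso objective $L(x)=t_0\|x\|_1+\frac12\|Ax-b\|^2$, and set
\begin{equation}\label{init}
x^0_j=\begin{cases}\sign(w_j)\,(|w_j|+t_0-t)/(1-\beta_t),&\text{if }|w_j|>(1-t_0)/2,\\0,&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:init}
For $\lambda=\lambda_t$, the point \eqref{init} satisfies $F(x^0)=s\Phi_t+o(s)$.
\end{lemma}
\begin{proof}
Let $y=\tx-t_0u$ and $M=N(y)=\sqrt{s(t_0^2+\nu)}$. Choose $\mu$ strictly between $1+\nu/t_0^2$ and $\delta/(1-\vt)$, so that $t_1:=M/\sqrt{\mu s}<t_0$. By \eqref{iso},
\[
L(w)\leq L(y)=t_0\ip u\tx+\nu s-M^2/2+o(s).
\]
In particular $\|Aw-b\|=O(\sqrt s)$. Lemma \ref{lem:gordon} and the inequality $a^2/2\geq Ma-M^2/2$ give
\[
L(w)\geq t_0\ip uw+(t_0-t_1)\|w_{S^c}\|_1+MN(w)-M^2/2-o(s).
\]
By the Cauchy--Schwarz inequality, $MN(w)\geq t_0\ip u{\tx-w}+\nu s$. Comparing the two bounds on $L(w)$ shows that $\|w_{S^c}\|_1=o(s)$. Applying Lemma \ref{lem:gordon} again, we find
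\[
L(w)\geq t_0\ip uw+\tfrac12N(w)^2-o(s)=L(y)+\tfrac12\|w-y\|^2-o(s).
\]
Thus $w=y+o(\sqrt s)$.

Only $o(s)$ indices satisfy $|w_j-y_j|\geq(1-t_0)/2$, and at these $|x_j^0-(x_t)_j|=O(|w_j-y_j|)$. At the other indices, $x^0_j=0$ if $j\notin S$, and $x^0_j-(x_t)_j=(w_j-y_j)/(1-\beta_t)$ if $j\in S$. So $x^0-x_t$ has norm $o(\sqrt s)$ and at most $2s$ nonzero entries. Its $\ell_1$ norm is therefore $o(s)$. Also $\|A(x^0-x_t)\|=o(\sqrt s)$, because a union bound shows that all submatrices of $A$ with $2s$ columns have norm $O(1)$. Hence $F(x^0)=F(x_t)+o(s)$.
\end{proof}

Lemma \ref{lem:init} and Theorem \ref{thm:upper} (ii) show that $\hx$ is the only possible accumulation point of the iterates. This proves the following result.

\begin{theorem}\label{thm:alg}
Suppose that $\delta>\max\{\ds,(1-\vt)(1+\nu)\}$, and choose $\lambda$ as in Theorem \ref{thm:upper}. Then, w.h.p., the iteration \eqref{alg} started from \eqref{init} converges to the optimal solution of \eqref{model}, which has the correct signs.
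\end{theorem}

By Proposition \ref{prop:values}, the lower bound on $\delta$ in this theorem is strictly smaller than $\dc$. It equals $\ds$ if $X\equiv1$ or if $2\nu\sqrt\vt\geq1-\sqrt\vt$, and in particular if $\vt=1$. In the remaining cases we do not claim that the algorithm reaches $\ds$.

\section{Failure below the threshold}\label{sec:low}
To rule out all values of $\lambda$ at once, we need to control all solutions of \eqref{stat} simultaneously. Let $\Gamma$ be the set of $x\in\R^S$ with $\|x\|\leq n$ that satisfy \eqref{stat} for some $(\beta,\tau)\in\R^2$. For $\eps>0$, let $S_\eps=\{j\in S:\tx_j\leq1+\eps\}$. The size of $S_\eps$ is of order $s$.

\begin{lemma}\label{lem:net}
Fix $\eps\in(0,1)$. Uniformly in $x\in\Gamma$,
\begin{align}
\min_{j\in S_\eps}(x_\perp)_j&\leq-(1-\eps)\sqrt{2\log s/s}\,\|x_\perp\|+o(1),\label{ext1}\\
\|A_{S^c}^T(b-Ax)\|_\infty&\geq(1-\eps)\|b-Ax\|/\sqrt{\delta s}-o(1).\label{ext2}
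\end{align}
\end{lemma}
\begin{proof}
We first show that $\Gamma$ has a $(1/n)$-net of size $n^{O(1)}$. Almost surely, the eigenvalues $w_l$ of $W$ are distinct. In an orthonormal eigenbasis, \eqref{stat} reads $(w_l-\beta)x_l=f_l-\tau u_l$, where $f=A_S^Tb$. Consider the $O(n^4)$ affine functions of $(\beta,\tau)$ given by
\[
w_l-\beta,\qquad f_l-\tau u_l-y(w_l-\beta)\qquad\big(1\leq l\leq s,\ y\in n^{-2}\mathbb Z\cap[-n,n]\big).
\]
They have $O(n^8)$ sign patterns on $\R^2$. A pattern determines $x_l$ up to $n^{-2}$ whenever $w_l\neq\beta$. At most one coordinate is left undetermined, and $O(n^3)$ intervals of length $n^{-2}$ cover its range. This gives the net.

By a union bound, it now suffices to prove each inequality at one point with failure probability smaller than any power of $1/n$. Passing from the net to $\Gamma$ costs $o(1)$, since $A_S$ and all columns of $A$ have norm $O(1)$. For large $k$, the maximum of $k$ independent standard normal variables is below $(1-\eps/2)\sqrt{2\log k}$ with probability at most $\exp(-k^{\eps/2})$. Since $\Gamma$ and $b$ are independent of $A_{S^c}$, this proves \eqref{ext2}.

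For \eqref{ext1}, note that given $\tx$, the set $\Gamma$ has the same law as $O\Gamma$, where $O$ is an independent uniform element of $\mathcal O$. For fixed $x$, the vector $Ox_\perp$ is distributed as $\|x_\perp\|Z_\perp/\|Z_\perp\|$, with $Z$ standard Gaussian in $\R^S$. By \eqref{deloc} and Gaussian concentration, $\|Z_V\|_\infty\leq1$ and $\|Z_\perp\|\leq(1+\eps/4)\sqrt s$ except with probability exponentially small in $s$. Apply the bound on the maximum to $(-Z_j)_{j\in S_\eps}$. Since $s\geq n^{\vt/2}$ for large $n$, the failure probability is small enough.
\end{proof}

The next proposition applies to every power of the ratio, that is, to the model
\begin{equation}\label{modelq}
\min_{x\neq0}\ \lambda R(x)^q+\frac12\|Ax-b\|^2,\qquad q>0 .
\end{equation}

\begin{proposition}\label{prop:nec}
Suppose that, along a subsequence, $x$ is a local minimizer of \eqref{modelq} with the correct signs, where $\lambda>0$ may depend on $n$ and on the data. Then there is $t\in(0,1)$ with $\delta\geq\dl(t)$ such that, along a further subsequence,
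\[
x=x_t+o(\sqrt s)\quad\text{and}\quad\tau:=q\lambda R(x)^{q-1}/\|x\|\to t .
\]
\end{proposition}
\begin{proof}
The first order conditions are \eqref{stat} with $\beta=\tau c(x)>0$, together with
\begin{equation}\label{off}
\|A_{S^c}^T(b-Ax)\|_\infty\leq\tau .
\end{equation}
Since $\ip x{u-c(x)x}=0$, we have $\ip{Ax}{b-Ax}=0$. Thus $\|Ax\|\leq\|b\|$, so $\|x\|=O(\sqrt s)$ and $x\in\Gamma$. For a unit vector $h\in\R^S$ orthogonal to $u$ and $x$, the second derivative of the objective in the direction $h$ is $\|Ah\|^2-\beta$. Hence $\beta\leq1+o(1)$, and \eqref{mean} shows that $\tau=O(1)$. Pass to a subsequence on which
\[
\tau\to t,\qquad\beta\to\beta_0\in[0,1],\qquad\|b-Ax\|/\sqrt s\to\omega\geq\sqrt\nu .
\]
By \eqref{off} and \eqref{ext2}, we have $t\geq\omega/\sqrt\delta>0$.

Let $j\in S_\eps$ attain the minimum in \eqref{ext1}. Since $x_j>0$,
\begin{equation}\label{pos}
(1-\eps)\sqrt{2\log s/s}\,\|x_\perp\|\leq(x_V)_j+o(1).
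\end{equation}
The right side is bounded by \eqref{deloc}. So $\|x_\perp\|=o(\sqrt s)$ and $\|b-Ax_V\|/\sqrt s\to\omega$. Multiply \eqref{pos} by $1-\beta_0\geq0$ and use \eqref{mean} and \eqref{perp}. As both sides of \eqref{pos} are bounded, the limit gives $(1-\eps)\omega\sqrt{\vt/\delta}\leq1+\eps-t$. Letting $\eps\to0$, we obtain $1-t\geq\omega\sqrt{\vt/\delta}>0$.

In particular $\|\tx-tu\|$ is of order $\sqrt s$. Then \eqref{mean} forces $\beta_0<1$ and $x=(\tx-tu)/(1-\beta_0)+o(\sqrt s)$. By \eqref{iso}, the identity $\ip{Ax}{b-Ax}=0$ gives $\ip x{\tx-x}=o(s)$. This means that $1-\beta_0=Y_t/K_t$. Hence $x=x_t+o(\sqrt s)$ and $\omega=\omega_t$, and the two bounds on $\omega$ say that $\delta\geq\dl(t)$.
\end{proof}

We next build the competitors. They show that the lower bound in Proposition \ref{prop:local} cannot be improved.

\begin{lemma}\label{lem:comp}
Let $\vt<1$ and $\mu=\delta/(1-\vt)$. For fixed $\rho,\eta\in[0,1]$ and $r>0$, there is $x'\neq0$ with
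\[
\frac{R(x')}{\sqrt s}\leq\rho+\eta\sqrt\mu+o(1),\qquad\frac{\|Ax'-b\|}{\sqrt s}\to\Big|\sqrt{r^2-2rK(\rho)+B^2}-r\eta\Big| .
\]
\end{lemma}
\begin{proof}
Take a nonnegative maximizer $e$ in \eqref{Kn} and increase one of its coordinates in $S$ until $\|e\|=1$. This changes $\|e\|_1$ and $\ip e\tx$ by $O(1)$. Let $y=r\sqrt s\,e$ and $v=b-Ay$. By \eqref{iso}, $\|v\|^2/s\to r^2-2rK(\rho)+B^2$.

Given $v$, the numbers $\ip{a_j}v/\|v\|$ for $j\notin S$ are i.i.d.\ $\mathcal N(0,1/m)$. Let $J$ index the largest $k=\lceil s\log n\rceil$ of them. Their average is
\[
(1+o(1))\sqrt{2\log(n/k)/m}=(1+o(1))/\sqrt{\mu s}.
\]
Let $w$ equal $r\eta\sqrt\mu\,s/k$ on $J$ and $0$ elsewhere. Then $\|w\|_1=r\eta\sqrt\mu\,s$ and $\|w\|=o(\sqrt s)$. The components of the columns $a_j$ orthogonal to $v$ are independent of $J$, so they contribute $O(\|w\|)$ to $Aw$. Thus $Aw=r\eta\sqrt s\,v/\|v\|+o(\sqrt s)$, and $x'=y+w$ has the required properties.
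\end{proof}

This yields the second half of the main result.

\begin{theorem}\label{thm:lower}
Suppose that $\delta<\ds$. Then, w.h.p., there is no $\lambda>0$ for which model \eqref{model} has an optimal solution with the correct signs.
\end{theorem}
\begin{proof}
Suppose that such solutions $x$ exist along a subsequence, and apply Proposition \ref{prop:nec} with $q=2$. We obtain $t\in(0,1)$ with $\delta\geq\dl(t)$, $\lambda=\tau/(2c(x))\to\lambda_t$ and $F(x)/s\to\Phi_t$. If $\vt=1$, this already contradicts $\delta<\ds$.

If $\vt<1$, compare $F(x)$ with $F(x')$ for the points of Lemma \ref{lem:comp}, with $\rho,\eta,r$ rational. By continuity and \eqref{D}, inequality \eqref{mu} holds for $\mu=\delta/(1-\vt)$. Hence $\delta\geq(1-\vt)\mu(t)$ as well, which again contradicts $\delta<\ds$.
\end{proof}

\section{Comparison with other regularizers}\label{sec:cmp}
\subsection{Convex regularizers}
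We call $P:\R^n\to(-\infty,+\infty]$ a symmetric convex regularizer if it is proper, closed, convex and invariant under permutations and sign changes of the coordinates. Examples are the $\ell_1$ norm, the elastic net, sorted $\ell_1$ norms, and their restrictions to centered cubes. Since $\ds<\dc$, the next theorem separates model \eqref{model} from all of them.

\begin{theorem}\label{thm:convex}
Let $P=P_n$ be any deterministic sequence of symmetric convex regularizers. If $\delta<\dc$, then w.h.p.\ no optimal solution of \eqref{general} has the correct signs. If $\delta>\dc$, then w.h.p.\ the choice $P=t_\star\|\cdot\|_1$ gives an optimal solution with the correct signs.
\end{theorem}
\begin{proof}
The second claim is Lemma \ref{lem:equiv} applied to $x=W^{-1}(A_S^Tb-t_\star u)$, for which $\beta=0$ and $\omega^2=t_\star^2+\nu$.

For the first claim, condition on $\tx$. Let $x$ be the unique minimizer of \eqref{general} over $\R^S$, which is the only candidate. Put $p=A^T(b-Ax)$ and $\tau=\|p_{S^c}\|_\infty$. Let $\pi$ be the proximal map of the restriction of $P$ to $\R^S$, and set
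\[
y=\pi(\tx),\qquad v=\tx-y,\qquad\omega^2=\nu+\|v\|^2/s .
\]
The map $\pi$ is nonexpansive and $\pi(0)=0$, so $\omega$ is bounded. Optimality gives $x=\pi(x+p_S)$, and \eqref{iso} gives $x+p_S=\tx+o(N(x))$. Hence
\begin{equation}\label{cvx1}
x=y+o(\sqrt s),\qquad p_S=v+o(\sqrt s),\qquad\tau=\omega/\sqrt\delta+o(1),
\end{equation}
where the last relation uses the independence of $b-Ax$ and $A_{S^c}$. We claim that, for each $\eps>0$,
\begin{equation}\label{cvx2}
\min_{j\in S}(x_j+p_j)\leq1+\eps-\omega\sqrt{\vt/\delta}+o(1).
\end{equation}

Assume this for the moment, and suppose that $x$ solves \eqref{general} and has the correct signs. Then $p\in\partial P(x)$. Moving the entry $x_j>0$ to a position $l\notin S$, with either sign, leaves $P$ unchanged. The subgradient inequality therefore gives $p_j\geq|p_l|$, so $p_j\geq\tau$ for all $j\in S$. Now \eqref{cvx1} yields $(\delta-1)\tau^2\geq\nu-o(1)$, while \eqref{cvx2} yields $\tau(1+\sqrt\vt)\leq1+\eps+o(1)$. For small $\eps$, these contradict $\delta<\dc$.

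It remains to prove \eqref{cvx2}. Let $v_+=(v,\sqrt{\nu s})$ and $r_0=A_+v_+=b-Ay$. Then
\[
x+p_S=\tx+g+d,\qquad g=A_S^Tr_0-v,\qquad d=(W-I)(y-x),
\]
and $\|d\|=o(\sqrt s)$. We may write $A_+=r_0v_+^T/\|v_+\|^2+H\Pi$, where $\Pi$ projects onto $v_+^\perp$ and $H$ has i.i.d.\ $\mathcal N(0,1/m)$ entries independent of $r_0$. The vector $Z=\sqrt m\,H^Tr_0/\|r_0\|$ is standard Gaussian. It is independent of $r_0$ and of the components of the columns of $H$ orthogonal to $r_0$. Since $m\|r_0\|^2/\|v_+\|^2$ is a $\chi^2_m$ variable, $I-\Pi$ has rank one and $s/m\to0$, we have
\[
g=\|r_0\|Z_S/\sqrt m+o(1).
\]
If $J$ minimizes $Z_j$ over $j\in S_\eps$, it follows that $g_J=-\omega\sqrt{\vt/\delta}+o(1)$. So it suffices to show that $d_J=o(1)$.

Replace $Z_J$ by an independent standard normal variable, and mark the resulting quantities with primes. Then $\|A_+'-A_+\|=O(\sqrt{\log n/m})=O(s^{-1/2})$. The gradient at $x$ of the loss on $\R^S$ thus changes by $O(1)$, and strong convexity gives $\|x'-x\|=O(1)$. Consequently,
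\[
\|d'-d\|\leq\|W'-W\|\,\|y-x\|+\|W'-I\|\,\|x-x'\|=o(1).
\]
Compare the law of $(Z',J)$ with the reference law under which $Z'$ is standard Gaussian and $J$ is independent and uniform on $S_\eps$. Under the reference law $d'_J=o(1)$, because $\|d'\|=o(\sqrt s)$ and $k:=|S_\eps|$ is of order $s$. The true law has density $k\Psi(\min_{j\in S_\eps\setminus\{J\}}Z'_j)$ with respect to the reference law, where $\Psi$ is the normal distribution function. The second moment of this density is $2k/(k+1)\leq2$. By the Cauchy--Schwarz inequality, $d'_J=o(1)$ under the true law as well. This proves \eqref{cvx2}.
\end{proof}

\subsection{Arbitrary estimators and other powers of the ratio}
We finally consider signals with equal magnitudes. The constant $(1+\sqrt\vt)^2$ in part (i) below is familiar from \cite{GJWY,BNST}; we include a short proof for our setting.

\begin{theorem}\label{thm:power}
Let $X\equiv1$. The following statements hold:
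\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\delta<\nu(1+\sqrt\vt)^2$, then the probability that any given estimator has the correct signs tends to zero. Hence, if $\nu(\vt+\sqrt\vt)\geq1-\sqrt\vt$, model \eqref{model} and the iteration \eqref{alg} attain the smallest possible threshold.
\item If $q>0$ and $\delta<4\nu/q^2$, then w.h.p.\ there is no $\lambda>0$ for which \eqref{modelq} has an optimal solution with the correct signs.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The signal is uniform on a finite set, so the success probability is maximized by minimizing $\|Ax-b\|$ over this set. Let $j\in S$ minimize $\ip{a_j}z$ and let $l\notin S$ maximize $\ip{a_l}z$. These two values tend to $-\sqrt{\nu\vt/\delta}$ and $\sqrt{\nu/\delta}$. Also $\|a_j-a_l\|^2\to2$, uniformly over all pairs, since $m/\log n\to\infty$. Moving the $j$th entry of $\tx$ to position $l$ changes the squared residual by
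\[
\|z+a_j-a_l\|^2-\|z\|^2\to2-2(1+\sqrt\vt)\sqrt{\nu/\delta}<0 .
\]
So the optimal estimator fails w.h.p. The last sentence of (i) follows from Proposition \ref{prop:values} (iii) and Theorems \ref{thm:upper} and \ref{thm:alg}.

(ii) Suppose that such solutions $x$ exist along a subsequence, and apply Proposition \ref{prop:nec}. Here $x_t=u$ and $\omega_t^2=\nu$, so $\delta\geq\nu/t^2$. Since $\lambda R(x)^q=\tau\|x\|_1/q$, the optimal value is $s(t/q+\nu/2+o(1))$. Moreover $\lambda=o(s)$, because $R(x)\to\infty$. Vanishingly small multiples of a coordinate vector have objective values tending to $\lambda+\|b\|^2/2=s(1+\nu+o(1))/2$. Optimality thus forces $t\leq q/2$, and so $\delta\geq4\nu/q^2$.
\end{proof}

For any $q<2$, choose $\vt$ with $1+\sqrt\vt<2/q$ and take $\nu$ large. Then $4\nu/q^2>\dc$, so \eqref{modelq} needs more measurements than the Lasso. For $q=1$ and $\nu(\vt+\sqrt\vt)\geq1-\sqrt\vt$, it needs at least $4/(1+\sqrt\vt)^2$ times as many as \eqref{model}. For $q>2$, the convexity of $a\mapsto a^{q/2}$ shows that a solution $\hx$ of \eqref{model} also solves \eqref{modelq} with parameter $2\lambda R(\hx)^{2-q}/q$. Therefore $2$ is the smallest power of the ratio that always improves on symmetric convex regularization. Table \ref{tab} evaluates the formulas in four cases.

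\begin{table}[htbp]
\centering
\caption{Thresholds for $m/(2s\log n)$ when $X\equiv1$.}\label{tab}
\begin{tabular}{cccccc}
\toprule
$\vt$&$\nu$&Best possible&Squared $\ell_1/\ell_2$&Best symmetric convex&$\ell_1/\ell_2$\\
\midrule
0.01&10&12.1&12.1&13.1&$\geq40$\\
0.25&1&2.25&2.25&3.25&$\geq4$\\
0.81&0.1&0.361&0.361&1.361&$\geq0.4$\\
1&0.01&0.04&0.04&1.04&$\geq0.04$\\
\bottomrule
\end{tabular}
\end{table}

These results concern Gaussian matrices and the quadratic loss, and the parameters in Theorems \ref{thm:upper} and \ref{thm:alg} are chosen using the constants of Assumption \ref{ass}. Theorem \ref{thm:convex} applies to the solutions of \eqref{general} themselves, not to procedures that threshold or refit them. We have not treated the box constraints or the Lorentzian and trimmed losses of \cite{ZCLZ}.

\begin{thebibliography}{99}
\bibitem{BNST} C. Butucea, M. Ndaoud, N. A. Stepanova and A. B. Tsybakov. Variable selection with Hamming loss. \emph{Ann. Statist.}, 46, 2018.
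\bibitem{CM} M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.}, 50, 2022.
\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 2001.
\bibitem{GJWY} C. R. Genovese, J. Jin, L. Wasserman and Z. Yao. A comparison of the lasso and marginal regression. \emph{J. Mach. Learn. Res.}, 13, 2012.
\bibitem{Gor} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.\ 1317, 1988.
\bibitem{JPST} J. Jia, A. Prater-Bennette, L. Shen and E. E. Tripp. Sparse recovery: the square of $\ell_1/\ell_2$ norms. arXiv:2404.00764, 2024.
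\bibitem{LW} P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.}, 45, 2017.
\bibitem{Lop} M. E. Lopes. Estimating unknown sparsity in compressed sensing. In \emph{Proc.\ ICML}, 2013.
\bibitem{NT} M. Ndaoud and A. B. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Trans. Inform. Theory}, 66, 2020.
\bibitem{RWDL} Y. Rahimi, C. Wang, H. Dong and Y. Lou. A scale-invariant approach for sparse signal recovery. \emph{SIAM J. Sci. Comput.}, 41, 2019.
\bibitem{TZZ} M. Tao, X.-P. Zhang and Y.-B. Zhao. On NP-hardness of $L_1/L_2$ minimization and bound theory of nonzero entries in solutions. arXiv:2409.18748, 2024.
\bibitem{Wai} M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory}, 55, 2009.
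\bibitem{XNTW} Y. Xu, A. Narayan, H. Tran and C. G. Webster. Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 55, 2021.
\bibitem{YH} L. Yu and N.-J. Huang. Sparse recovery via $\ell_p^p/\ell_q^p$ ratio minimization: theory and algorithm. arXiv:2605.25397, 2026.
\bibitem{ZYP} L. Zeng, P. Yu and T. K. Pong. Analysis and algorithms for some compressed sensing models based on L1/L2 minimization. \emph{SIAM J. Optim.}, 31, 2021.
\bibitem{ZCLZ} N. Zhang, H. Chen, Q. Li and J. Zhou. An efficient proximal algorithm for squared L1 over L2 regularized sparse recovery. arXiv:2511.05255, 2025.
\bibitem{ZHW} Y. Zhao, Y. Hu and H. Wang. A unified fractional regularization framework for sparse recovery. arXiv:2604.23184, 2026.
\end{thebibliography}
\end{document}
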